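# Frequentist Model Averaging for the Additive Autoregressive Model with Serially Correlated Errors

Claude

*Autonomous unpublished manuscript*

**Abstract:** When the errors of an additive autoregression are serially correlated, the lagged responses are endogenous, and least squares spline fits and their averages can be inconsistent. This paper develops an optimal averaging method for that case. The errors may be Gaussian with any spectral density that is bounded and bounded away from zero, or may follow a regular non-Gaussian autoregression of unknown finite order. The autoregression function is assumed to be a contraction whose components are affine outside a known interval. We show that it is identified among models of no higher order if its lag polynomial has no common factor, and that this condition is necessary for Gaussian errors. Under this condition, we give a criterion for averaging $n^{o(1)}$ generalised least squares spline fits, with the lag order and the error covariances estimated from the data. The average is asymptotically optimal if the smallest risk exceeds one plus the approximation error of the largest model by a power of $n$. With splines of degree $l$ and dyadic knots, it attains the rate $n^{-2\beta/(2\beta+1)}$ for every unknown smoothness $\beta\in(1,l+1]$. For Gaussian errors, this rate cannot be improved even when the spectrum is known.

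*Key words and phrases:* Additive model, Asymptotic optimality, Endogeneity, Identification, Minimax adaptation, Model averaging.

## 1. Introduction

The additive autoregressive model (Chen and Tsay, 1993; Huang and Yang, 2004) explains a time series by a sum of unknown functions of its own lags. As in additive regression (Stone, 1985), the components can be estimated at the one-dimensional rate. To fit the model by splines, one must decide on the lags, the degrees and the knots.

Model averaging replaces this decision by a choice of weights. Hansen (2007) and Wan et al. (2010) showed that weights minimising the criterion of Mallows (1973) give asymptotically the smallest attainable loss. Bellec (2018), Peng (2025) and Peng et al. (2025) proved sharper results for fixed designs with independent errors. Cheng et al. (2015) allowed time series errors with exogenous regressors.

Liao et al. (2023) brought this theory to the additive autoregressive model, and also considered correlated errors. Their Condition (C.13) requires the covariance between the current error and each basis function of a lagged response to be $O(n^{-1/2})$. A fixed amount of serial correlation, such as the autoregressive errors in their simulations, generally makes these covariances of order one. No choice of weights over the fits containing the lag then need be consistent, and the autoregression function may not even be identified. Liao et al. (2023) also left adaptation to unknown smoothness as an open problem.

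Lagged responses with correlated errors are a classical difficulty in linear models. The work most relevant here concerns common factors (Sargan, 1980) and the iteration of Cochrane and Orcutt (1949), which needs a consistent starting value when lagged responses are present (Hatanaka, 1974; Betancourt and Kelejian, 1981). In nonparametric regression, Truong and Stone (1994), Xiao et al. (2003) and Liu et al. (2010) studied correlated errors with exogenous covariates. Linton and Mammen (2008) treated a dynamic model with parametric filters. For nonlinear systems driven by coloured noise, Willers and Kamps (2021) proposed a numerical fitting method, and Dieball et al. (2026) fitted a finite basis using past values as instruments. We know of no published result giving the optimal rate, or an optimal choice of smoothing, for a nonparametric autoregression with an unknown error spectrum.

This paper provides both, for contractive models whose components are affine outside a known interval. The errors are Gaussian with a spectral density bounded above and below, or follow a regular finite autoregression. We first show that nonlinearity can take the place of instruments, and give the exact identification condition in the Gaussian case. Under that condition we construct a weight choice criterion, and prove an oracle inequality with leading constant one for the loss used by Liao et al. (2023). It yields asymptotic optimality when the smallest risk grows fast enough, and adaptation to smoothness between one and the spline order. Moreover, serial correlation *reduces* the variance term relative to independent errors of the same variance.

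In the Gaussian case we assume no smoothness of the spectral density and no mixing condition. We therefore cannot argue through an accurate estimate of the spectrum. Instead we use a two-sided filter of length $O(\log^2 n)$. The filtered error is exactly independent of the recent errors, however rough the spectrum, and those errors determine the lagged responses up to a negligible remainder.

Section 2 describes the model and its identification. Section 3 presents the criterion and its optimality. Section 4 treats adaptation and the effect of serial correlation, and Section 5 concludes. All proofs are in the Appendix.

## 2. Model setup and identification

Consider the model

$$
y_t=g_0+\sum_{j=1}^d g_j(y_{t-j})+e_t\equiv\mu_t+e_t,\tag{2.1}
$$

where $g_d$ is not constant. The order $d\ge1$ is unknown, but an upper bound $D$ is given. The errors are stationary with mean zero and autocovariances $\gamma_k=\int f(\lambda)e^{ik\lambda}$. Integrals over frequencies, and the corresponding $L^p$ norms, are taken with respect to $d\lambda/(2\pi)$ on $[-\pi,\pi]$.

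Fix an interval $[a,b]$. Let $\mathcal H$ be the space of functions that are square integrable on $[a,b]$ and affine on each side of it, taken modulo constants. Give it the Hilbert norm $\|h\|^2=\operatorname{Var}h(Z)$, where $Z\sim N(0,1)$. For a power series $F(z)=\sum_{j\ge0}F_jz^j$ with coefficients in $\mathcal H$, write

$$
\|F\|^2=\sum_j\|F_j\|^2,\qquad F[y]_t=\sum_j\{F_j(y_{t-j})-EF_j(y_{t-j})\}.
$$

With $\iota(x)=x$, define the lag polynomial $p(z)=\iota-\sum_{j=1}^dg_jz^j$. Then (2.1) gives $p[y]_t=e_t$. We use the following regularity conditions.

**Condition (C.1).** One of the following holds.

(a) $\{e_t\}$ is Gaussian, and $0<f_-\le f\le f_+<\infty$.

(b) $\{e_t\}$ is a causal autoregression of unknown finite order. Its innovations $\varepsilon_t$ are i.i.d., with moments of all orders and a positive density that has a bounded continuous derivative.

**Condition (C.2).** Each $g_j$ is affine on $(-\infty,a]$ and on $[b,\infty)$, and $\sum_j\operatorname{Lip}(g_j)\le\rho<1$.

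**Condition (C.3).** $p(z)\ne0$ for every complex $z$. That is, $x-\sum_jg_j(x)z^j$ is never constant in $x$.

Under (C.1)(b) the spectral density is also bounded above and below, and we again denote the bounds by $f_\pm$. Condition (C.2) gives a stationary solution that is a function of present and past errors, and $\{y_t\}$ always denotes this solution. The affine tails take the place of the usual assumption of compact support.

Condition (C.3) says that $p$ has no scalar factor. For $d=1$ it means that $g_1$ is not affine. For any $d$, it holds if some $g_j$ is not a linear combination of the other components and an affine function.

**Remark 1.** Least squares fails under these conditions. Let $d=1$, let $g_1$ be nondecreasing, and let $e_t$ be a Gaussian AR(1) process with a positive coefficient. Stein's lemma gives $\operatorname{Cov}(e_t,y_{t-1})\ge\gamma_1>0$. Let $x$ be the centred vector of the $y_{t-1}$. Every least squares fit $\hat\mu$ containing the linear term satisfies $x'(\hat\mu-\mu)=x'e$, and so does every average of such fits. All these averages have $\|\hat\mu-\mu\|^2/n\ge\gamma_1^2/\operatorname{Var}(y_t)+o_p(1)$.

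Some restriction on the law of the errors is also unavoidable. If $\{y_t\}$ is i.i.d., then $y_t-g(y_{t-1})$ is 1-dependent for every $g$, so a mixing condition alone identifies nothing.

**Theorem 1.** *Suppose that Conditions (C.1) and (C.2) hold.*

*(i) If (C.3) holds, then every model of order at most $d$ that satisfies (C.1)–(C.2) and gives the same law to $\{y_t\}$ has the same autoregression function.*

*(ii) If (C.1)(a) holds and (C.3) fails, there is a continuum of such models with distinct autoregression functions.*

**Proof.** See the Appendix.

The restriction on the order is needed because $p(z)$ can always be multiplied by $1-cz$ for small $c$. Under (C.3), the target is thus the unique representation of lowest order.

## 3. The weight choice criterion

Put $J=2\lceil\log^2n\rceil$, and let $K$ be the power of two in $[n^{1/3},2n^{1/3})$. Fix a degree $l\ge1$. Let $\mathcal S\subset\mathcal H$ consist of the continuous functions that are polynomials of degree at most $l$ on each of $K$ equal cells of $[a,b]$.

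We observe $y_t$ for $1-J^2\le t\le n$. Write $Y=(y_1,\dots,y_n)'$, $\mu=(\mu_1,\dots,\mu_n)'$ and $Y_c=Y-\bar y\mathbf 1$. The estimator is built in three steps. Generalised inverses are used if a matrix is singular.

*Step 1: order and starting value.* For $\ell=J,2J,\dots,J^2$, regress $y_t$ on a constant and on a basis of $\mathcal S$ at lags $1,\dots,\ell$. Up to a constant, the residual is $\hat F^\ell[y]_t$ for a polynomial $\hat F^\ell$ with $\hat F_0^\ell=\iota$. For $s=1,\dots,D$, let

$$
\Psi_s=\min_\ell\ \min_\nu\sum_{j=s+1}^{2D}\|(\nu\hat F^\ell)_j\|^2,\tag{3.1}
$$

where $\nu$ ranges over real polynomials of degree at most $2D$ with $\nu_0=1$. Let $\hat d$ be the smallest $s$ with $\Psi_s\le1/\log n$, or $D$ if there is none. The starting values for $g_1,\dots,g_{\hat d}$ are the coefficients $-(\nu\hat F^\ell)_j$ at the minimiser defining $\Psi_{\hat d}$.

*Step 2: filter.* Let $B$ be the $n\times r$ matrix of a basis of $\mathcal S$ at lags $1,\dots,\hat d$, with centred columns. Given a coefficient vector, compute the sample autocovariances $\hat\gamma_k$ of its residuals (with divisor $n$), and solve

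$$
\sum_{|j|\le J}q_j\hat\gamma_{k-j}=1\{k=0\},\qquad|k|\le J.\tag{3.2}
$$

Let $Q$ be the banded Toeplitz matrix with entries $q_{t-s}$. Replace the coefficient vector by $(B'QB)^{-1}B'QY_c$. Perform this update $J$ times, and denote the last filter, matrix and coefficient vector by $\hat q$, $Q$ and $\hat\theta$.

From the final residuals compute $\hat v_k=\sum_{i,j}\hat q_i\hat q_j\hat\gamma_{k+i-j}$. Let $V$ be the Toeplitz matrix with entries $\hat v_k$ for $|k|<\hat d$, and zeros elsewhere.

*Step 3: weights.* For each possible order, fix in advance $M$ submodels of the largest model, the $M$th being the largest model itself. They may be arbitrary linear submodels, and need not be nested. Let $B_m$ be the centred basis matrix of the $m$th, with $r_m$ columns. Define

$$
H_m=B_m(B_m'QB_m)^{-1}B_m',\qquad\hat\mu_m=\bar y\mathbf 1+H_mQY_c,\qquad\hat\mu(w)=\sum_{m=1}^Mw_m\hat\mu_m,
$$

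for $w$ in the unit simplex $\mathcal W$. We choose $\hat w$ to minimise the convex quadratic criterion

$$
\phi(w)=\|\hat\mu_M-\hat\mu(w)\|^2+2\sum_{m=1}^Mw_m\operatorname{tr}(H_mVH_M).\tag{3.3}
$$

**Remark 2.** If $Q=V=I/\hat\sigma^2$, then (3.3) is, up to a constant, the Mallows-type criterion (2.12) of Liao et al. (2023). In general the penalty estimates the covariance between $\hat\mu_m$ and $\hat\mu_M$. The solution of (3.2) is a finite version of the inverse autocovariances of Cleveland (1972).

The loss is $L(w)=\|\mu-\hat\mu(w)\|^2$. To define the corresponding risk, let $x_t\in\mathbb R^r$ hold the basis functions at the true order $d$, normalised so that $Ex_t=0$ and $Ex_tx_t'=I$. The estimators do not depend on this normalisation.

Let $\theta$ be the coefficient vector of best uniform approximations to the $g_j$ from $\mathcal S$. Let $\tau_n$ be the largest of their errors, and put $\kappa_n=1+n^{1/2}\tau_n$. Let $q^*$ solve (3.2) with the true $\gamma_k$, and set $A=\sum_kq_k^*Ex_tx_{t-k}'$. Let $P_m$ be the $A$-orthogonal projection onto the coefficient space of the $m$th model, and $P(w)=\sum_mw_mP_m$. Writing $|\cdot|$ for the Euclidean norm on $\mathbb R^r$, define

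$$
R(w)=n|\{I-P(w)\}\theta|^2+\operatorname{tr}\{P(w)A^{-1}P(w)'\},\qquad\xi_n=\inf_{w\in\mathcal W}R(w).
$$

**Condition (C.4).** $M=n^{o(1)}$.

This allows all subsets of lags, all degrees from $1$ to $l$, and a separate dyadic number of cells for each lag.

Call a set of autoregression functions *admissible* if its members satisfy (C.2)–(C.3) with common $d$ and $\rho$, the values $g_0+\sum_jg_j(0)$ are bounded, and the polynomials $p$ form a compact set.

**Theorem 2.** *Under Conditions (C.1)–(C.4), $\Pr(\hat d=d)\to1$, and for every $\epsilon>0$,*

$$
L(\hat w)^{1/2}\le\inf_{w\in\mathcal W}L(w)^{1/2}+O_p(n^\epsilon\kappa_n),\tag{3.4}
$$

$$
L(w)^{1/2}=\{1+o_p(1)\}R(w)^{1/2}+O_p(n^\epsilon\kappa_n)\quad\text{uniformly in }w\in\mathcal W.\tag{3.5}
$$

*For a fixed error law, these statements are uniform over every admissible set. If also $\xi_n\ge n^{\epsilon_0}\kappa_n^2$ for some $\epsilon_0>0$, then*

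$$
L(\hat w)\big/\inf_{w\in\mathcal W}L(w)\xrightarrow{p}1.\tag{3.6}
$$

**Proof.** See the Appendix.

Theorem 2 gives asymptotic optimality with no restriction on the covariances between $e_t$ and the lagged responses. The conclusion (3.6) is that of Theorem 5 of Liao et al. (2023), here for candidates corrected for endogeneity.

**Remark 3.** The condition on $\xi_n$ holds for typical smooth functions. If the $g_j$ are in $C^{3/2}[a,b]$, then $\kappa_n=O(1)$. Put $\mathbf b_m=(I-P_m)\theta$. By (A.10) below,

$$
\xi_n\ge cM^{-2}\min_m(r_m+n|\mathbf b_m|^4).
$$

Suppose also that the candidates use equidistant knots, and that some $g_j$ has a continuous nonzero derivative of order $l+1$ on a subinterval. Then $|\mathbf b_m|\ge c(1+r_m)^{-l-1}-C\tau_n$. Hence $\xi_n$ grows as a power of $n$, and (3.6) holds.

## 4. Adaptation and the effect of serial correlation

Let $\hat g_j$ denote the $j$th component of the averaged estimator with weights $\hat w$.

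**Theorem 3.** *Let $1<\beta\le l+1$.*

*(i) Assume (C.1) and (C.4). Suppose that for each $N=2,4,\dots,K$, the candidates include the model that uses splines of degree $l$ with $N$ equal cells at every lag. Then*

$$
n^{-1}L(\hat w)+\sum_{j=1}^d\|\hat g_j-g_j\|^2=O_p\big(n^{-2\beta/(2\beta+1)}\big),
$$

*uniformly over every admissible set whose components are bounded in $C^\beta[a,b]$.*

*(ii) Assume (C.1)(a). Take any function satisfying (C.2)–(C.3) with components in $C^\beta[a,b]$. Let $\mathcal G$ be obtained by adding to its first component all $h$ supported in $[a,b]$ with $\|h\|_{C^\beta(\mathbb R)}\le c_0$. For small $c_0>0$, $\mathcal G$ is admissible, and there is $c>0$ such that*

$$
\liminf_{n\to\infty}\ \inf_{\tilde g_1}\ \sup_{g\in\mathcal G}\Pr\big\{\|\tilde g_1-g_1\|^2\ge c\,n^{-2\beta/(2\beta+1)}\big\}>0.
$$

*The infimum is over all estimators, including those that use $f$ and $d$.*

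**Proof.** See the Appendix.

The procedure uses none of $\beta$, $d$ and $f$, and loses no logarithmic factor. Serial correlation does, however, change the constant. Let $\Gamma$ be the $d\times d$ matrix with entries $\int e^{i(j-k)\lambda}/f$.

**Theorem 4.** *Assume (C.1) and (C.2). Suppose that the $m$th candidate uses the same $N$-dimensional subspace of $\mathcal S$ at each of the $d$ lags. Then for every $\epsilon>0$, the variance term of its risk is*

$$
\operatorname{tr}(P_mA^{-1}P_m')=N\{\operatorname{tr}\Gamma^{-1}+o(1)\}+O(n^\epsilon N^{1/2}).
$$

*Moreover, $\operatorname{tr}\Gamma^{-1}\le d\gamma_0$, with equality only if $f$ is constant.*

**Proof.** See the Appendix.

The constant $d\gamma_0$ is the one for independent errors of the same variance. For $d=1$ and AR(1) errors with coefficient $\varphi$, the ratio of the two constants is $(1-\varphi^2)/(1+\varphi^2)$. Gains from prewhitening are known for exogenous regressors (Xiao et al., 2003; Linton and Mammen, 2008). Theorem 4 shows that the gain persists in a model where ordinary least squares can be inconsistent.

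## 5. Concluding remarks

Under (C.1)–(C.3), an unknown error spectrum prevents neither identification, nor estimation at the usual rate, nor an optimal choice of weights. The results have several limits. They exclude long memory and zeros of the spectrum. They are not uniform as $p$ approaches a polynomial with a common factor. The contraction and tail assumptions exclude some standard examples, including the simulation design of Liao et al. (2023). We have not studied finite sample performance or inference.

## Appendices

### A.1 Lemmas and their proofs

Constants $c,C>0$ depend only on the error law, $D$, $l$, $[a,b]$ and the admissible set. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms.

We write $\tilde O(a_n)$ for a quantity that is $O_p(n^\epsilon a_n)$ for every $\epsilon>0$. A quantity is *negligible* if it is $O(n^{-k})$ for every $k$. By Markov's inequality and a union bound, any $n^{o(1)}$ bounds of type $\tilde O$ obtained from second moments hold simultaneously. Put $\delta_n=n^{-1/2}\kappa_n$. Since the $g_j$ are Lipschitz, $\tau_n$ and $\delta_n$ are $O(n^{-1/3})$.

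Let $\vartheta_t=e_t$ in case (a) of (C.1), and $\vartheta_t=\varepsilon_t$ in case (b). By (C.2), there is $\varrho<1$ such that changing $\vartheta_s$ by $\Delta$ changes $y_t$ and $e_t$ by at most $C\varrho^{t-s}|\Delta|$ for $t\ge s$. Each moment of $y_t$ is bounded.

Guo and Zhang (2022) proved an analogue of part (i) of the first lemma for Gaussian covariates.

**Lemma 1.** *(i) If $\|F\|<\infty$, then $c\|F\|^2\le\operatorname{Var}F[y]_t\le C\|F\|^2$.*

*(ii) For $s\ne t$ and a random variable $X$, the bilinear form $(h,\tilde h)\mapsto E(X\,h[y]_s\,\tilde h[y]_t)$ on $\mathcal H$ has Hilbert–Schmidt norm at most $C(EX^4)^{1/4}$.*

**Proof.** In case (a), write $e=\eta+\zeta$, where the $\eta_t$ are i.i.d. $N(0,f_-/2)$ and $\zeta$ is an independent stationary Gaussian process. In case (b), take $\eta=\varepsilon$ and $\zeta=0$.

In both cases $y_t=m_t+\eta_t$. Here $m_t$ is a Lipschitz function of $\zeta_t$ and of $d'$ preceding responses, for a fixed $d'$, and $\eta_t$ is independent of $\zeta$ and of the past. Its density $\varpi$ is positive and bounded, with a bounded derivative. Thus $y_t$ and each pair $(y_s,y_t)$ have densities bounded by $C$. In particular, $\operatorname{Var}h(y_t)\le C\|h\|^2$.

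For (i), it suffices to treat finite sums $\sum_jh_j(y_j)$. Fix a residue class modulo $d'+1$. Condition on $\zeta$ and on all responses except the $y_j$ in this class with $h_j\neq0$. By the Markov property, the remaining $y_j$ are conditionally independent, with densities proportional to $\prod_{t=j}^{j+d'}\varpi(y_t-m_t)$.

With probability at least $1/2$, the other variables in this product are bounded by a constant. On that event, the conditional density of $y_j$ is at least $c$ on $[a-1,b+1]$, so the conditional variance of $h_j(y_j)$ is at least $c\|h_j\|^2$. Summing within the class and averaging over classes gives the lower bound.

For the upper bound, let $\bar h_j(m)=\int h_j(m+v)\varpi(v)\,dv$. Treating $[a,b]$ and the two tails separately shows that $\operatorname{Lip}(\bar h_j)\le C\|h_j\|$. The variables $h_j(y_j)-\bar h_j(m_j)$ are martingale differences, with total variance at most $C\sum_j\|h_j\|^2$.

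Changing $\eta_s$ or $\zeta_s$ by $\Delta$ changes $\sum_j\bar h_j(m_j)$ by at most $C|\Delta|\sum_{j\ge s}\varrho^{j-s}\|h_j\|$. The squares of these coefficients sum to at most $C\sum_j\|h_j\|^2$. The Gaussian Poincaré inequality in case (a), or the Efron–Stein inequality in case (b), completes the proof of (i).

For (ii), split a centred $h$ into its restriction to $[a,b]$ and four tail coefficients. This is a bounded map into $L^2[a,b]\oplus\mathbb R^4$. On $L^2[a,b]\times L^2[a,b]$, the form has kernel $E(X\mid y_s,y_t)$ times the joint density, whose squared $L^2$ norm is at most $CEX^2$. The other parts have rank at most four and are bounded by Hölder's inequality. ∎

In the Gaussian case, the next lemma is the spectral gap bound for the Gibbs sampler (see Amit, 1991). We include a proof. For the facts on Wiener chaos used below, see Janson (1997).

**Lemma 2.** *Let $\Phi$ be a square integrable function of finitely many $\vartheta_t$. Let $\Phi^{(t)}$ be its value after $\vartheta_t$ is resampled from its conditional law given the others. Then $\operatorname{Var}\Phi\le C\sum_tE(\Phi-\Phi^{(t)})^2$. Consequently, if $\Phi_t$ is a fixed scalar, vector or matrix function of $\vartheta_{t-k},\dots,\vartheta_{t+k}$ with $1\le k\le n$, then*

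$$
E\Big\|n^{-1}\sum_{t=1}^n(\Phi_t-E\Phi_t)\Big\|_F^2\le Ck^2n^{-1}E\|\Phi_0\|_F^2.\tag{A.1}
$$

**Proof.** In case (b) this is the Efron–Stein inequality. In case (a), write the Gaussian vector as $\Sigma^{1/2}Z$ with $Z$ standard normal. Let $\Pi_t$ project onto the $t$th column of $\Sigma^{-1/2}$. Conditioning on all coordinates except the $t$th acts on the $j$th chaos as $(I-\Pi_t)^{\otimes j}$. For $j\ge1$,

$$
I-(I-\Pi_t)^{\otimes j}\ge\Pi_t\otimes I^{\otimes(j-1)},\qquad\sum_t\Pi_t\ge f_-\Sigma^{-1}\ge(f_-/f_+)I.
$$

Summing over $t$ and over the chaoses proves the first claim. For (A.1), note that resampling one coordinate affects at most $2k+1$ summands. ∎

**Lemma 3.** *Assume (C.3), and let $k\ge2d$. If $\psi$ is a scalar power series with $(\psi p)_j=0$ for $d<j\le k$, then $\psi_1=\dots=\psi_k=0$.*

**Proof.** Let $h$ be the truncation of $\psi p$ to degree $d$. Write $h^i$ and $p^i$ for the coordinates in a basis of the span of the coefficients of $p$. The polynomial $h^ip^j-h^jp^i$ has degree at most $2d$ and vanishes modulo $z^{k+1}$, so it is zero.

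The $p^i$ have no common root, so $\sum_i\pi_ip^i=1$ for some polynomials $\pi_i$. Hence $h=(\sum_i\pi_ih^i)p$. Comparing degrees shows that the scalar factor is constant. Since $p_0\ne0$, the series $\psi$ equals this constant modulo $z^{k+1}$. ∎

Write $G_k=Ex_tx_{t-k}'$ and $\chi_k=Ex_te_{t-k}$. Let $\hat G_k$, $\hat\chi_k$ and $\tilde\gamma_k$ be the sample versions of $G_k$, $\chi_k$ and $\gamma_k$, computed from $x_t$ and $e_t$ after sample centring.

Let $\tilde x_t$ be $x_t$ computed with $\vartheta_s=0$ for $s<t-J/2$, and then recentred. Define

$$
u_t=\sum_kq_k^*e_{t-k},\qquad v_k=Eu_tu_{t-k},\qquad U_t=\tilde x_tu_t,\qquad S=n^{-1/2}\sum_{t=1}^nU_t.
$$

We identify a filter $q$ with $q(\lambda)=\sum_kq_ke^{ik\lambda}$. Equation (3.2) says that $q^*$ is the $L^2(f)$ projection of $1/f$ onto the trigonometric polynomials of degree $J$. Hence $\|q^*-1/f\|_2\to0$.

The variable $u_t$ is independent of $\vartheta_{t-1},\dots,\vartheta_{t-J}$. In case (a), this follows from (3.2) and normality. In case (b), $q^*=1/f$ for large $n$, and $u_t$ is a finite combination of $\varepsilon_t,\varepsilon_{t+1},\dots$. Thus $EU_t=0$, and $U_t$ is a function of $\vartheta_{t-J},\dots,\vartheta_{t+J}$.

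**Lemma 4.** *The difference $x_t-\tilde x_t$ is negligible in every $L^p$. For $|k|\le3J$ and a nonrandom vector $\mathbf b$,*

$$
\begin{gathered}
\|\hat G_k-G_k\|_F=\tilde O(n^{-1/6}),\qquad|(\hat G_k-G_k)\mathbf b|=\tilde O(n^{-1/3}|\mathbf b|),\\
|\hat\chi_k-\chi_k|=\tilde O(n^{-1/3}),\qquad\tilde\gamma_k-\gamma_k=\tilde O(n^{-1/2}),\qquad\sum_kq_k^*\hat\chi_k=n^{-1/2}S+\tilde O(n^{-1/2}).
\end{gathered}\tag{A.2}
$$

**Proof.** For centred $h\in\mathcal S$, equivalence of norms on polynomials over each cell gives $h(x)^2\le C(K+x^2)\|h\|^2$ and $\operatorname{Lip}(h)\le CK^{3/2}\|h\|$. The second bound and Lemma 1 prove the first claim, because $\varrho^{J/2}$ is negligible. In the same way, $e_t$ can be replaced by a function of $\vartheta_{t-J/2},\dots,\vartheta_t$.

The first bound gives $|x_t|^2\le C(K+\sum_jy_{t-j}^2)$. Hence $E|x_t|^j\le C_jK^{j/2}$ for every $j$. Splitting according to whether all the responses involved are at most $K^{1/2}$ in size also gives $E|x_0|^2(\mathbf b'x_k)^2\le CK|\mathbf b|^2$.

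Now apply (A.1), with $K\asymp n^{1/3}$. The sample means of $x_t$ and $e_t$ are $\tilde O(n^{-1/3})$ and $\tilde O(n^{-1/2})$. Centring and the $O(J)$ missing end terms therefore change the matrix and vector moments by $\tilde O(n^{-2/3})$, and $\tilde\gamma_k$ by $\tilde O(n^{-1})$. ∎

**Lemma 5.** *(i) We have $\|\operatorname{Cov}S-\sum_{|k|<d}v_kG_k\|_F=\tilde O(1)$. Also, $\operatorname{Cov}S=A+E_1+E_2$, with $\|E_1\|\to0$ and $\|E_2\|_F=\tilde O(1)$.*

*(ii) For a nonrandom matrix $W$ with $\|W\|\le C$, the standard deviation of $S'WS$ is $\tilde O(1+\|W\|_F)$.*

**Proof.** (i) We have $\operatorname{Cov}S=\sum_{|k|<n}(1-|k|/n)EU_0U_k'$. Up to a negligible error, $EU_0U_k'=Eu_0u_kx_0x_k'$. Decompose this matrix and $Ex_0x_k'$ according to the pairs of responses involved.

By Lemma 1(ii), a pair of distinct responses contributes $O(1)$ in Frobenius norm. The same response $y_s$ can occur in both factors only if $|k|<d$. In that case $(u_0,u_k)$ is independent of $\vartheta_s,\dots,\vartheta_{s-J/2}$, so $u_0u_k$ may be replaced by $v_k$ with negligible error. Hence

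$$
\|EU_0U_k'-v_kG_k'\|_F\le C\ \ (|k|<d),\qquad\|EU_0U_k'\|_F+\|G_k\|_F\le C\ \ (|k|\ge d).\tag{A.3}
$$

In case (b), $EU_0U_k'=0$ for $|k|>2J$. In case (a), let $Z_k$ be the standardised version of $(e_{k-J},\dots,e_{k+J})$, and put $\Upsilon_k=EZ_0Z_k'$. Since $\sum_k\gamma_k^2<\infty$, we have $\sum_k\|\Upsilon_k\|_F^2\le CJ^2$.

The factors $\tilde x_0$ and $u_0$ are centred functions of two orthogonal Gaussian subspaces. Their product is therefore orthogonal to the constants and to the first chaos. Let $\mathcal J_j$ be its coefficient array in an orthonormal expansion of the $j$th chaos of $Z_0$. Then

$$
EU_0U_k'=\sum_{j\ge2}\mathcal J_j\Upsilon_k^{\otimes j}\mathcal J_j',\qquad\sum_j\mathcal J_j\mathcal J_j'=\operatorname{Cov}U_0\le CI.
$$

Thus $\|EU_0U_k'\|_F\le C\|\Upsilon_k\|_F^2$ whenever $\|\Upsilon_k\|_F\le1/2$. There are at most $CJ^2$ other values of $k$, and (A.3) covers them. This proves the first claim.

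For the second, (A.3) gives $\|A-\sum_{|k|<d}q_k^*G_k\|_F\le CJ^{1/2}$. Also $\|G_k\|\le1$ and $|v_k-q_k^*|\le\|q^*\|_2\|q^*f-1\|_2\to0$. As $\|A\|\le\sum_k|q_k^*|$, we obtain in particular $\|\operatorname{Cov}S\|=\tilde O(1)$.

(ii) We may take $W$ symmetric. Resampling $\vartheta_t$ changes $S$ by $\Delta_t=n^{-1/2}\sum_{|s-t|\le J}(U_s^{(t)}-U_s)$, and changes $S'WS$ by $(S+S^{(t)})'W\Delta_t$. The original and resampled vectors are exchangeable, and $E(U_s'W\Delta_t)^2\le CJ^2K^2/n$. Lemma 2 therefore gives

$$
\operatorname{Var}(S'WS)\le CJ^2\big[E\{(WS)'\hat E\,(WS)\}+1\big],\qquad\hat E=n^{-1}\sum_sU_sU_s'.
$$

By (A.1), $E\|\hat E\|^2\le C$. Writing $X=(E|WS|^4)^{1/2}$, we obtain $\operatorname{Var}(S'WS)\le CJ^2(X+1)$.

Apply the same bound to $W^2$. It gives $X^2\le(E|WS|^2)^2+CJ^2(X+1)$. By (i), $X=\tilde O(1+\|W\|_F^2)$, which proves (ii). ∎

Let $\alpha^{(i)}(z)$ be the linear prediction error filter of order $i$ for $\{e_t\}$, with error $\varepsilon_t^{(i)}$ and error variance $\sigma_i^2$. Since $\varepsilon_t^{(i)}$ converges in $L^2$ and $f\ge f_-$, the filters converge in $\ell^2$ to a series $\alpha$ with $\alpha_0=1$.

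**Lemma 6.** *Under (C.1)–(C.3), $\Pr(\hat d=d)\to1$, and the starting value in Step 1 is consistent in $\mathcal H^d$.*

**Proof.** Let $X_t$ be a centred orthonormal basis vector for the regression of order $\ell$. The argument of Lemma 4, with windows of length $O(J^2)$, shows that its sample Gram matrix is $I+\tilde O(n^{-1/6})$.

The polynomial $\alpha^{(\ell-d)}p$ has residual $\varepsilon_t^{(\ell-d)}$. Replacing each $g_j$ by its approximation from $\mathcal S$ changes that residual uniformly by $\tilde O(\tau_n)$. The normal equations and Lemma 1 now give

$$
\|\hat F^\ell-\alpha^{(\ell-d)}p\|\le C|EX_t\varepsilon_t^{(\ell-d)}|+\tilde O(n^{-1/3}).
$$

Up to a negligible error, $X_t$ is a function of $\vartheta_{t-1},\dots,\vartheta_{t-\ell-J}$, and $\varepsilon_t^{(\ell+J)}$ is independent of these variables. By Bessel's inequality,

$$
\|\hat F^\ell-\alpha^{(\ell-d)}p\|\le C(\sigma_{\ell-d}^2-\sigma_{\ell+J}^2)^{1/2}+\tilde O(n^{-1/3}).\tag{A.4}
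$$

Hence $\max_\ell\|\hat F^\ell-\alpha p\|\xrightarrow{p}0$.

The differences $\sigma_{\ell-d}^2-\sigma_{\ell+J}^2$ sum to at most $2\gamma_0$ over the $J$ values of $\ell$, so one of them is at most $2\gamma_0/J$. For that $\ell$, take $\nu=1/\alpha^{(\ell-d)}$ modulo $z^{2D+1}$ in (3.1). This gives $\Psi_d=O_p(1/J)=o_p(1/\log n)$.

Next consider the linear map $\nu\mapsto\{(\nu\alpha p)_j\}_{s<j\le2D}$, with $\nu_0$ unrestricted. By Lemma 3, it is injective if $s<d$. If $s=d$, its kernel is spanned by $1/\alpha$ modulo $z^{2D+1}$, so it is injective on $\{\nu_0=0\}$. The corresponding smallest singular values are bounded below on an admissible set, by compactness.

It follows that $\Psi_s\ge c$ for $s<d$, with probability tending to one. It also follows that the minimiser for $s=d$ converges to $1/\alpha$ modulo $z^{2D+1}$. The first $d$ coefficients of $\nu\hat F^\ell$ after the constant term therefore converge to those of $p$. ∎

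From now on we work on the event $\hat d=d$.

**Lemma 7.** *Under (C.1)–(C.3), $cI\le A\le CI$ for large $n$. With $h^*=n^{-1/2}A^{-1}S$,*

$$
\hat\theta-\theta=h^*+\tilde O(\delta_n),\qquad|h^*|+\|\hat q-q^*\|_2+\max_{|k|<d}|\hat v_k-v_k|=\tilde O(n^{-1/3}).
$$

**Proof.** *Spectral facts.* For $h\in\mathbb R^r$, Lemma 1(i) shows that $h'x_t$ has a spectral density $s_h\le C|h|^2$. Define $A(q)$ by $h'A(q)h=\int qs_h$. Then $A=A(q^*)$ and $\|A(q)-A(\tilde q)\|\le C\|q-\tilde q\|_1$. Hence $\|A-A(1/f)\|\to0$, which proves the bounds on $A$.

The linear projection of $h'x_t$ onto the closed span of all the errors has the form $\sum_{k\ge1}T_{h,k}e_{t-k}$. Indeed, $x_t$ is a function of past $\vartheta$'s, and the orthogonal complement of their span within the span of the errors is independent of them.

Put $T_h(\lambda)=\sum_kT_{h,k}e^{-ik\lambda}$. Then $|T_h|^2f\le s_h$, so $\|T_h\|_\infty\le C|h|$. Applying the same argument to $\tilde x_t$ shows that the part of $T_h$ beyond lag $J$ is negligible in $L^2$, uniformly for $|h|\le1$.

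The residual $e_t-h'x_t$ has spectral density

$$
f_h=f-2f\operatorname{Re}T_h+s_h.
$$

For a symmetric filter $q$, we have $h'\sum_kq_k\chi_k=\int qf\operatorname{Re}T_h$. Define a nonnegative definite matrix $\Lambda$ by

$$
\tilde h'\Lambda h=\sum_kT_{\tilde h,k}T_{h,k}=2\int\operatorname{Re}T_{\tilde h}\operatorname{Re}T_h.
$$

Then $\|\Lambda\|\le C$ and $\operatorname{tr}\Lambda\le CJ$. By Lemma 5(i),

$$
|h^*|=\tilde O(n^{-1/3}),\qquad\|T_{h^*}\|_2=\tilde O(n^{-1/2}).\tag{A.5}
$$

*Use of the identification condition.* Let $h(z)=\sum_{j=1}^dh_jz^j$ collect the component functions of $h'x_t$, and put $\psi(z)=\sum_{k\ge1}T_{h,k}z^k$. By Lemma 1(i),

$$
h'\{A(1/f)-\Lambda\}h=\int\frac{s_h-|T_h|^2f}{f}\ge\frac{\operatorname{Var}\{(h-\psi p)[y]_t\}}{f_+}\ge c\|h-\psi p\|^2.
$$

By Lemma 3, the coefficients of $h-\psi p$ of degrees $d+1,\dots,2d$ control $\psi_1,\dots,\psi_{2d}$. The coefficients of degrees $1,\dots,d$ then control $h$. Thus $\|h-\psi p\|\ge c|h|$, uniformly on an admissible set. Consequently, for large $n$ and some $c_1>0$,

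$$
0\le\Lambda\le(1-c_1)A.\tag{A.6}
$$

*One update.* Fix a small $\epsilon>0$. Work on the event, of probability tending to one, on which the bounds (A.2) and (A.5) hold with the factor $n^\epsilon$, including any fixed power of $J$ that arises.

Write $\mu_t-E\mu_t=\theta'x_t+\omega_t$, so that $|\omega_t|\le C\tau_n$. Let the current coefficient vector be $\theta+h$, with $|h|$ below a small constant. Put $\mathcal E=n^\epsilon\delta_n+|h|^2$.

By (A.2), the residual autocovariances differ from the Fourier coefficients of $f_h$ by $\tilde O(\delta_n+n^{-1/3}|h|+n^{-1/6}|h|^2)$, uniformly in $h$. The matrix in (3.2) is therefore within $O(\mathcal E)$ of the Toeplitz matrix of $f_h$. Since $\|f_h-f\|_\infty\le C|h|$, it is positive definite, and the solution $q$ satisfies

$$
\|q-q^*\|_2\le C(|h|+n^\epsilon\delta_n).\tag{A.7}
$$

Let $|\tilde h|=1$. Up to a negligible error, $\operatorname{Re}T_{\tilde h}$ is a trigonometric polynomial of degree $J$ with zero constant term. Testing (3.2) against it gives $\int qf_h\operatorname{Re}T_{\tilde h}=O(\mathcal E)$. Hence

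$$
\begin{aligned}
\tilde h'\sum_kq_k\chi_k&=\int q(f-f_h)\operatorname{Re}T_{\tilde h}+O(\mathcal E)\\
&=2\int qf\operatorname{Re}T_h\operatorname{Re}T_{\tilde h}+O(\mathcal E)\\
&=\tilde h'\Lambda h+O(\|q^*f-1\|_2\|T_h\|_2+\mathcal E).
\end{aligned}
$$

The sum $\sum_kq_k^*\chi_k=Ex_tu_t$ is negligible. So (A.2) and (A.7) give $\sum_kq_k\hat\chi_k=Ah^*+\sum_kq_k\chi_k+O(\mathcal E)$.

Let $\theta+h^+$ be the updated vector, and put $\hat A(q)=\sum_kq_k\hat G_k$. The $\omega_t$ contribute $O(n^\epsilon\tau_n)$ to the normal equations. Therefore

$$
\hat A(q)h^+=Ah^*+\Lambda h+o(1)\|T_h\|_2+O(\mathcal E),\qquad\|\hat A(q)-A\|\le C(|h|+n^{\epsilon-1/6}).
$$

Put $\Delta=h-h^*$ and $\Delta^+=h^+-h^*$. Using (A.5) and $|\Lambda h^*|\le C\|T_{h^*}\|_2$, we obtain

$$
\Delta^+=A^{-1}\Lambda\Delta+O\big[\{o(1)+|\Delta|\}|\Delta|+n^{2\epsilon}\delta_n\big].
$$

*Conclusion.* Let $|\cdot|_A$ be the norm defined by $A$. By (A.6), whenever $|\Delta|$ is below a small constant,

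$$
|\Delta^+|_A\le(1-c_1/2)|\Delta|_A+Cn^{2\epsilon}\delta_n.
$$

By Lemma 6, the iteration starts in this neighbourhood with probability tending to one, and it then stays there. As $(1-c_1/2)^{J-1}$ is negligible, the last two iterates both equal $\theta+h^*+\tilde O(\delta_n)$. The bound for $\hat q$ follows from (A.7). The bound for $\hat v_k$ follows because the final residual autocovariances are $\gamma_k+\tilde O(n^{-1/3})$. ∎

### A.2 Proof of Theorem 1

(i) The past responses and the past errors generate the same $\sigma$-field. Under either case of (C.1), the best predictor of $e_t$ is linear. Hence

$$
y_t-E(y_t\mid y_s,\,s<t)=\sum_k\alpha_ke_{t-k}=(\alpha p)[y]_t.
$$

The left side is determined by the law of $\{y_t\}$. By Lemma 1(i), a second model with polynomial $\tilde p$ and filter $\tilde\alpha$ must satisfy $\tilde\alpha\tilde p=\alpha p$. So $\tilde p=\psi p$ for the formal series $\psi=\alpha/\tilde\alpha$, which has $\psi_0=1$.

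If $\tilde p$ has degree at most $d$, Lemma 3 gives $\psi=1$. The additive constant is then fixed by $Ee_t=0$.

(ii) Suppose that $p(z_0)=0$. Taking Lipschitz constants gives $1\le\sum_j\operatorname{Lip}(g_j)|z_0|^j$, so $|z_0|>1$. Let $\psi$ be the real minimal polynomial of $z_0$, scaled so that $\psi_0=1$, and write $p=\psi p^\circ$. The coefficients of $p^\circ$ are real linear combinations of $\iota,g_1,\dots,g_d$.

Take a real polynomial $\tilde\psi$ of the same degree as $\psi$, close to $\psi$, with $\tilde\psi_0=1$. Then $\tilde p=\tilde\psi p^\circ$ has degree at most $d$ and satisfies (C.2) for some $\rho<1$. The process $\tilde p[y]_t$ is $\{e_t\}$ filtered by $\tilde\psi/\psi$, so it satisfies (C.1)(a). Distinct choices of $\tilde\psi$ give distinct autoregression functions. ∎

### A.3 Proof of Theorem 2

The claim about $\hat d$ is Lemma 6. All bounds below are uniform in $m$ and $w$. By (C.4), powers of $M$ are absorbed into $\tilde O$.

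Let $\mathcal V_m\subset\mathbb R^r$ be the coefficient space of the $m$th model. Write $\hat A=\hat A(\hat q)$ and $\hat G=\hat G_0$. Let $A_m^-$ and $\hat A_m^-$ be the inverses of the compressions of $A$ and $\hat A$ to $\mathcal V_m$, extended by zero. Then $P_m=A_m^-A$. The $m$th coefficient estimate is $\hat\theta_m=\hat P_m\hat\theta$, where $\hat P_m=\hat A_m^-\hat A$.

Put $\hat\theta(w)=\sum_mw_m\hat\theta_m$ and $L^\circ(w)=\|B\{\hat\theta(w)-\theta\}\|^2$. Since $\bar e=O_p(n^{-1/2})$ and $|\omega_t|\le C\tau_n$,

$$
L(w)^{1/2}=L^\circ(w)^{1/2}+O_p(\kappa_n).\tag{A.8}
$$

It therefore suffices to prove (3.4) and (3.5) for $L^\circ$.

*Bounds on the weights.* Let $\mathbf b_m=(I-P_m)\theta$ and $\mathbf b(w)=\sum_mw_m\mathbf b_m$. The matrices $A^{1/2}P_mA^{-1/2}$ are orthogonal projections, so their Frobenius inner products are nonnegative. Hence

$$
R(w)\ge c\|P(w)\|_F^2\ge c\sum_mw_m^2r_m.\tag{A.9}
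$$

Also $\sum_mw_m\mathbf b_m'A\mathbf b_m=\theta'A\mathbf b(w)$ and $|\theta|\le C$. Writing $R=R(w)$, we obtain

$$
\sum_mw_mr_m^{1/2}\le C(MR)^{1/2},\qquad\sum_mw_m|\mathbf b_m|^2\le C(R/n)^{1/2}.\tag{A.10}
$$

*Expansion of the candidates.* Lemmas 4 and 7, with $r\asymp n^{1/3}$, give

$$
\|\hat A-A\|_F=\tilde O(n^{-1/6}),\qquad|(\hat A-A)\mathbf b_m|=\tilde O(n^{-1/3}|\mathbf b_m|).
$$

Thus $\|\hat P_m-P_m\|=\tilde O(n^{-1/6})$. Since $A\mathbf b_m$ is orthogonal to $\mathcal V_m$, we have $\hat P_m\mathbf b_m=\hat A_m^-(\hat A-A)\mathbf b_m$. With $\hat h=\hat\theta-\theta$, it follows that

$$
\hat\theta_m-\theta=-\mathbf b_m+P_mh^*+t_m,\qquad t_m=\hat P_m\mathbf b_m+\hat P_m\hat h-P_mh^*\in\mathcal V_m,\tag{A.11}
$$

where $n^{1/2}|t_m|=\tilde O(n^{1/6}|\mathbf b_m|+\kappa_n)$.

*Proof of (3.5).* By (A.10),

$$
n^{1/2}\sum_mw_m|t_m|=\tilde O(n^{-1/12}R^{1/4}+\kappa_n)=\tilde O(n^{-1/6}R^{1/2}+\kappa_n).
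$$

Let $\Pi$ be the Euclidean projection onto the span of the $\mathbf b_m$, which has dimension at most $M$. By Lemma 5(i), both $n^{1/2}|\Pi h^*|$ and $n^{1/2}|\Pi P_mh^*|$ are $\tilde O(1)$. Hence $n\mathbf b(w)'P(w)h^*=\tilde O(R^{1/2})$.

By Lemma 5(ii), $n(P_mh^*)'P_{m'}h^*$ differs from its mean by $\tilde O(1+r_m^{1/2})$. Summing with the weights, and using Lemma 5(i), (A.9) and (A.10), gives

$$
n|P(w)h^*|^2=\operatorname{tr}\{P(w)A^{-1}P(w)'\}+o(R)+\tilde O(1+R^{1/2}).
$$

Therefore $n|P(w)h^*-\mathbf b(w)|^2=\{1+o(1)\}R+\tilde O(1+R^{1/2})$. Together with (A.11) and $\|\hat G-I\|=o_p(1)$, this proves (3.5).

*The penalty.* Let $\hat\Omega=\sum_{|k|<d}\hat v_k\hat G_k$. Then

$$
\mathrm{df}_m\equiv\operatorname{tr}(H_mVH_M)=\operatorname{tr}(\hat A_m^-\hat\Omega\hat A^{-1}\hat G),\qquad E(nh^{*\prime}P_mh^*)=\operatorname{tr}\{A_m^-\operatorname{Cov}(S)A^{-1}\}.
$$

By Lemmas 4, 5 and 7, the matrices $\hat\Omega-\operatorname{Cov}S$, $\hat A-A$ and $\hat G-I$ all have Frobenius norm $\tilde O(1)$. Replace the factors one at a time, using $\hat A_m^--A_m^-=-\hat A_m^-(\hat A-A)A_m^-$. Each resulting trace contains one such difference and one factor of rank at most $r_m$, so it is $\tilde O(r_m^{1/2})$. With Lemma 5(ii), this gives

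$$
nh^{*\prime}P_mh^*-\mathrm{df}_m=\tilde O(1+r_m^{1/2}).\tag{A.12}
$$

*Proof of (3.4).* Put $h_1=\hat G\hat h$. By Lemmas 4 and 7, $h_1=h^*+\tilde O(\delta_n)$. Expanding the square in (3.3) gives

$$
\phi(w)-L^\circ(w)-n\hat h'\hat G\hat h=-2\sum_mw_m\{nh_1'(\hat\theta_m-\theta)-\mathrm{df}_m\}.\tag{A.13}
$$

We insert (A.11) and bound the three resulting terms.

First, $|nh_1'\mathbf b(w)|\le n^{1/2}|\Pi h_1|R^{1/2}=\tilde O(\kappa_nR^{1/2})$.

Second, $n^{1/2}|P_mh^*|=\tilde O(r_m^{1/2})$. By (A.12),

$$
nh_1'P_mh^*-\mathrm{df}_m=\tilde O\{\kappa_n(1+r_m^{1/2})\}.
$$

Third, $t_m\in\mathcal V_m$, and the Euclidean projection of $n^{1/2}h_1$ onto $\mathcal V_m$ is $\tilde O(r_m^{1/2}+\kappa_n)$. Thus

$$
nh_1't_m=\tilde O\{(r_m^{1/2}+\kappa_n)(n^{1/6}|\mathbf b_m|+\kappa_n)\}.
$$

By (A.10) and $r_m\le Cn^{1/3}$, we have $\sum_mw_mr_m=\tilde O(n^{1/6}R^{1/2})$. The Cauchy–Schwarz inequality then gives

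$$
n^{1/6}\sum_mw_mr_m^{1/2}|\mathbf b_m|=\tilde O\{n^{1/6}(n^{1/6}R^{1/2})^{1/2}(R/n)^{1/4}\}=\tilde O(R^{1/2}).
$$

The remaining products are bounded directly by (A.10). Altogether, (A.13) is $\tilde O(\kappa_nR^{1/2}+\kappa_n^2)$.

Fix $\epsilon>0$ and put $T=n^\epsilon\kappa_n$. By (3.5), with probability tending to one, (A.13) is at most $TL^\circ(w)^{1/2}+T^2$ in absolute value for every $w$. Since $\phi(\hat w)\le\phi(w)$,

$$
\{L^\circ(\hat w)^{1/2}-T/2\}^2\le\{L^\circ(w)^{1/2}+T/2\}^2+2T^2.
$$

Hence $L^\circ(\hat w)^{1/2}\le L^\circ(w)^{1/2}+3T$ for every $w$, which proves (3.4). Finally, (3.6) follows from (3.4) and (3.5) on taking $\epsilon<\epsilon_0/2$. ∎

### A.4 Proof of Theorem 3

(i) Splines of degree $l$ with $N$ equal cells approximate a function in $C^\beta[a,b]$ with uniform error $O(N^{-\beta})$ for $\beta\le l+1$ (de Boor, 2001). Extending a spline with the tail slopes of $g_j$ preserves this bound on $\mathbb R$. Hence $\kappa_n^2\le C(1+n^{1-2\beta/3})$.

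For the candidate with $N\asymp n^{1/(2\beta+1)}$ cells, the bounds on $A$ give $|\mathbf b_m|\le CN^{-\beta}$ and $\operatorname{tr}(P_mA^{-1}P_m')\le CN$. So $\xi_n\le Cn^{1/(2\beta+1)}$.

For $\beta>1$ we have $1-2\beta/3<1/(2\beta+1)$. Theorem 2 therefore gives $L(\hat w)=O_p(n^{1/(2\beta+1)})$. The bound for the components follows from (A.8), Lemma 4 and Lemma 1(i).

(ii) Conditions (C.2) and (C.3) persist under small perturbations in $C^\beta$. Compactness follows from the Arzelà–Ascoli theorem. Thus $\mathcal G$ is admissible for small $c_0$.

Consider two members of $\mathcal G$ at uniform distance $\tau$. Drive both by the same $(\eta,\zeta)$, as defined in the proof of Lemma 1. Their stationary solutions differ by at most $\tau/(1-\rho)$ at all times.

Condition on $\zeta$ and on the $\eta_t$ preceding the first observation. The two samples are then Gaussian Markov chains with innovation variance $f_-/2$, and their conditional means differ by at most $C\tau$ along every path. Their conditional Kullback–Leibler divergence is at most $Cn\tau^2$. By joint convexity, the same bound holds unconditionally.

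Place $N$ disjoint smooth bumps of height $c_2N^{-\beta}$ in $[a,b]$. The Varshamov–Gilbert bound gives at least $2^{N/8}$ sums of these bumps, at mutual distances at least $cc_2N^{-\beta}$ in $\mathcal H$. The divergences between the corresponding models are at most $Cc_2^2nN^{-2\beta}$.

Take $N\asymp n^{1/(2\beta+1)}$. For small $c_2$, these models lie in $\mathcal G$, and the divergences are below one tenth of the logarithm of their number. Fano's inequality (Tsybakov, 2009, Theorem 2.5) then shows that, for some model, any estimator has error at least half the separation with probability bounded away from zero. ∎

### A.5 Proof of Theorem 4

The variance term equals $\operatorname{tr}A_m^-$. Choose a basis of the common subspace that is orthonormal for $\operatorname{Cov}\{h(y_t),\tilde h(y_t)\}$, and use it at each lag. Let $A_*$ and $G_*$ be the matrices of the forms $A$ and $G_0$ in these coordinates. Then $\operatorname{tr}A_m^-=\operatorname{tr}(A_*^{-1}G_*)$.

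By Lemma 1(i) and the first paragraph of the proof of Lemma 7, which does not use (C.3), both matrices have eigenvalues bounded above and below. Let $\Gamma_n=(q_{j-k}^*)_{j,k\le d}$, which converges to $\Gamma$. By Lemma 1(ii),

$$
\|G_*-I\|_F\le C,\qquad\|A_*-\Gamma_n\otimes I_N\|_F\le CJ^{1/2}.
$$

Hence $\operatorname{tr}(A_*^{-1}G_*)=N\operatorname{tr}\Gamma_n^{-1}+O\{(JN)^{1/2}\}$, which is the stated expansion.

Finally, write $\psi(\lambda)=\sum_{k=1}^d\psi_ke^{ik\lambda}$ for a real vector $(\psi_k)$. By the Cauchy–Schwarz inequality,

$$
(\Gamma^{-1})_{jj}=\max_{\psi\ne0}\frac{|\int\psi e^{-ij\lambda}|^2}{\int|\psi|^2/f}\le\int f=\gamma_0.
$$

Equality for $j=1$ requires $f$ to be proportional to $\psi e^{-i\lambda}$. This function has no negative frequencies, and $f$ is real, so $f$ must be constant. ∎
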